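# Simultaneous Confidence Intervals under Hidden Confounding without Pervasiveness: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for high-dimensional regression with hidden confounding usually assume that every confounder affects many covariates. We determine what simultaneous confidence intervals can achieve without this assumption. We have $n$ independent observations of $p$ covariates, which follow a factor model with a fixed number $K\ge1$ of confounders and arbitrary bounded loadings. The noise is sub-Gaussian, with a well-conditioned precision matrix of fixed degree $d$, and the response has bounded sixth moments. The targets need not be sparse. They are the coefficients in a linear model, and positive multiples of the coefficients in a generalized linear model with Gaussian or coordinatewise independent noise.

A procedure may leave a small fraction of the coordinates unreported and may miss $f$ targets. Suppose that $p\ge\max(n,f^3)$ and $(f+1)\log p=o(n)$. We prove that intervals of vanishing length exist if and only if $f\ge K\chi_d$, where $\chi_d=2d+1$ for even $d$ and $\chi_d=2d$ for odd $d$. The optimal length then has order $\{\log p/(nf)\}^{1/4}$. A polynomial-time procedure attains $f=K\chi_d$ with length optimal up to a factor $(\log n)^{1/4}$. Shorter intervals face a computational barrier. Assume that planted cliques are hard to find, and let $p=\lceil n^b\rceil$ with $b\ge2$. For lengths $n^{-\alpha}$ with $1/4<\alpha<1/2$, no polynomial-time procedure improves by a polynomial factor on the worst-case number of misses of intervals that ignore the data.

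**Keywords:** High-dimensional inference; Generalized linear model; Unmeasured confounder; Minimax rate; Planted clique.

## 1. Introduction

Debiasing methods give confidence intervals for the coefficients of a high-dimensional regression (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Ning and Liu, 2017). They can fail when unmeasured variables influence both the covariates and the response. Guo et al. (2022) and Fan et al. (2024) addressed this problem for linear models. Ouyang, Tan and Xu (2023) treated generalized linear models by estimating the confounders through factor analysis and then debiasing.

These approaches need confounders that are dense or pervasive. Ouyang et al. (2023) require all singular values of the loading matrix to have order $\sqrt p$. Wang and Shah (2025) allow weaker confounders, but still require squared singular values of order at least $p^{5/6}$. An unmeasured variable acting on one pathway of twenty genes is not pervasive, and a moderately strong one can bias all twenty coefficients. The data cannot always rule out such a variable, and without a condition on the loadings no individual coefficient is identified.

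Many studies, including the genetic application of Ouyang et al. (2023), report intervals for hundreds of coefficients at once. For them the relevant question concerns the whole list: how many intervals can the confounders spoil, and how short can the others be?

We answer this question for a fixed number $K\ge1$ of confounders with arbitrary bounded loadings. The observations are independent, and the response has bounded sixth moments. The noise in the covariates is sub-Gaussian, and its precision matrix is well conditioned with at most $d$ off-diagonal nonzero entries per row. The targets are the coefficients, rescaled by an average slope of the inverse link. For nonlinear links, this interpretation needs Gaussian or coordinatewise independent noise. A procedure may leave a small fraction of the coordinates unreported. Put

$$\chi_d=\begin{cases}2d+1,& d\text{ even},\\ 2d,& d\text{ odd}.\end{cases}$$

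For $p\ge\max(n,f^3)$ and $(f+1)\log p=o(n)$, we obtain three results.

1. The least number $f$ of misses compatible with intervals of vanishing length is exactly $K\chi_d$. For uncorrelated noise it is $K$.
2. If $f\ge K\chi_d$ misses are allowed, the optimal half-length $t$ has order $\{\log p/(nf)\}^{1/4}$. At this length, it is necessary and sufficient to leave of order $t^{-2}$ coordinates unreported. They can be chosen without looking at the response.
3. A sequence of lasso problems attains $f=K\chi_d$, with half-length of order $(\log n\log p/n)^{1/4}$.

We also show that polynomially shorter intervals with few misses would solve the planted clique problem. Table 1 combines the results. As the half-length passes below $n^{-1/4}$, the number of misses that an efficient procedure can guarantee jumps from a constant to about $\sqrt n$. It then has essentially the same order as for the intervals $[-t,t]$, which use no data.

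| Half-length $t=n^{-\alpha}$ | Any procedure | Polynomial time | Intervals $[-t,t]$ |
|---|---|---|---|
| $0<\alpha<1/4$ | $K\chi_d$ | $K\chi_d$ | order $n^{2\alpha}$ |
| $1/4<\alpha<1/2$ | order $n^{4\alpha-1}\log n$ | $n^{2\alpha-o(1)}$ (†) | order $n^{2\alpha}$ |

*Table 1: Least worst-case number of misses for large $n$, with $p=\lceil n^b\rceil$, $b\ge3$, and a sufficiently small fixed fraction of coordinates unreported. Entry (†) assumes that planted cliques are hard to find.*

Section 2 gives the model and related work. Section 3 constructs the estimators, and Section 4 states the results. Section 5 discusses limitations. The appendices contain all proofs.

## 2. Generalized Linear Models with Non-Pervasive Confounding

### 2.1 Problem Setup

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i=1,\dots,n$, where

$$x_i=W^{\mathsf T}u_i+e_i,\qquad \mathbb E e_i=0. \tag{1}$$

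The confounders $u_i\in\mathbb R^K$ are unobserved, and we condition on them. In matrix form $X=UW+E$, and we take $U$ to have rank $K$. The generalized linear model with cumulant function $\psi$, where $\psi''>0$, specifies

$$\mathbb E(y_i\mid x_i)=\psi'(\eta_i),\qquad \eta_i=\gamma_0+\gamma^{\mathsf T}x_i+\beta^{\mathsf T}u_i. \tag{2}$$

As in Ouyang et al. (2023), the $e_i$ need not be identically distributed. Define

$$\Theta=\Big\{\frac1n\sum_{i=1}^n\operatorname{cov}(e_i)\Big\}^{-1},\qquad \tau=\Theta\cdot\frac1n\sum_{i=1}^n\mathbb E(e_iy_i).$$

Our target is $\tau$. Proposition 1 justifies the following interpretations.

**Example 1 (Linear regression).** If $\psi'(\eta)=\eta$, then $\tau=\gamma$.

**Example 2 (Gaussian noise).** If $e_i\sim N(0,\Theta^{-1})$, then $\tau_j$ is the average partial effect of covariate $j$, with the other covariates and the confounders held fixed. This covers logistic and Poisson regression.

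**Example 3 (Genotypes).** Let the $x_{ij}$ be independent binomial variables whose mean matrix has rank $K$. Then $\Theta$ is diagonal, and $\tau_j$ is a positive multiple of $\gamma_j$.

Some rescaling of $\gamma$ is unavoidable. The logistic law is self-decomposable: for $0<a<1$, a logistic variable has the law of $a\xi+V$, with $\xi$ logistic and $V$ independent of $\xi$. A hidden variable $V$ with zero loadings therefore makes the logistic coefficients $\gamma$ and $\gamma/a$ observationally equivalent.

### 2.2 Related Models in Existing Literature

Spectral deconfounding (Ćevid et al., 2020; Guo et al., 2022), factor adjustment (Ouyang et al., 2023; Fan et al., 2024) and the generalized LAVA estimator (Wang and Shah, 2025) recover the rates of unconfounded sparse regression when confounding is dense. Our lower bounds quantify the cost of dropping density. Zhu (2019) proved related limits on adapting to weak factors in panel models.

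For multiple treatments, D'Amour (2019) showed that a factor model does not identify causal effects. Miao et al. (2023) obtained identification from an identified factor model and sufficiently many null treatments. The closest work in aim is Zheng et al. (2021), which bounds the confounding bias when the law of the confounders given the treatments is identified up to equivalence. Here neither $W$ nor $\Theta$ need be identified, and $p$ may greatly exceed $n$.

The decomposition of a precision matrix into sparse and low-rank parts comes from Chandrasekaran et al. (2012), whose guarantees require incoherence. Allowing $f$ misses is the interval version of the generalized familywise error rate (Lehmann and Romano, 2005).

## 3. Estimation Method

For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=u^{\mathsf T}v/n$. For a matrix $V$ with $n$ rows, write $G(V)=V^{\mathsf T}V/n$ and $\|V\|_n=\|G(V)\|^{1/2}$, where $\|\cdot\|$ is the Euclidean or operator norm. Let $V_j$ and $V_B$ denote a column and a set of columns. Put

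$$\mu=\{\log(np)/n\}^{1/2}.$$

A population identity explains both estimators. Treat $u$ as random and centered, and let $l_j$ be the residual of $(\Theta e)_j$ after linear projection on $x$. Then

$$\operatorname{cov}(x)^{-1}=\Theta-\operatorname{cov}(l),\qquad \tau-\operatorname{cov}(x)^{-1}\operatorname{cov}(x,y)=\operatorname{cov}(l,y).$$

The $l_j$ span at most $K$ dimensions. If many least squares coefficients are biased, many $l_j$ are long. They cannot all be nearly orthogonal, so they leave a visible trace in $\operatorname{cov}(x)^{-1}$.

*Estimation of the Unmeasured Confounders:* Let $M$ be the bound in Assumption 1 below, and let $C_0$ be a large constant. Consider a subspace $\mathcal V\subset\mathbb R^n$ and a symmetric matrix $\Theta'$ with eigenvalues in $[1/M,M]$ and at most $d$ off-diagonal nonzero entries per row. Call $(\mathcal V,\Theta')$ *feasible* if

$$\big\|\{G(P_{\mathcal V}^\perp X)-\Theta'^{-1}\}_{BB}\big\|\le C_0\mu|B|^{1/2}\quad\text{whenever }|B|\le\mu^{-2}. \tag{3}$$

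Choose a feasible pair $(\hat{\mathcal V},\hat\Theta)$ with $\dim\hat{\mathcal V}$ minimal, and report nothing if none exists. This step uses exhaustive search. The fitted subspace need not be close to the true one.

*A Debiased Estimator:* Put $\hat H=P_{\hat{\mathcal V}}X$ and

$$\hat Z=(X-\hat H)\hat\Theta,\qquad \hat\tau_j=\langle\hat Z_j,y\rangle.$$

Given $\epsilon>0$, choose $A$ of size $\min(p,\lceil\epsilon^{-2}\rceil)$ to maximize $\det\{I+G(\hat H_A)\}$. This is a D-optimal design (Kiefer and Wolfowitz, 1960). We report the coordinates in

$$\mathcal C_\epsilon=\{j:\hat\Theta_{jk}=0\text{ for all }k\in A\}.$$

*A Polynomial-Time Estimator:* Given a set $A$ of control covariates, compute for every $j$

$$a_j\in\operatorname*{argmin}_{a\in\mathbb R^p}\Big\{\tfrac12\|Xa\|_n^2-1_j^{\mathsf T}a+\epsilon\|a_{A^c}\|_1\Big\},\qquad Z_j=Xa_j, \tag{4}$$

where $1_j$ is the $j$th basis vector. These are the weights of Javanmard and Montanari (2014), with exact balance imposed on $A$. Define

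$$S_j=\{k\notin A:a_{jk}\ne0\},\qquad \Omega_{jk}=a_{jk}+a_{kj}-\langle Z_j,Z_k\rangle.$$

The second expression has the form of the debiased precision estimator of Janková and van de Geer (2015).

Fix a large constant $D$. Distinct indices $j,k$ *conflict* if $|\Omega_{jk}|>D\epsilon^2$. A set is *admissible* if each member $j$ has $|S_j|\le D$ and conflicts with at most $d$ other members. Start from $A=A_0$, which may be empty, and recompute (4) whenever $A$ changes.

- **Step 1.** If some $j\notin A$ has $|S_j|>D$, add $\min(|S_j|,\lceil D\epsilon^{-2}\rceil)$ elements of $S_j$ to $A$ and repeat.
- **Step 2.** If some $j\notin A$ conflicts with $d+1$ indices outside $A$, add the sets $S_k$ of these $d+2$ indices to $A$ and return to Step 1.
- **Step 3.** The set $A^c$ is now admissible. Extend it greedily to a maximal admissible set $\mathcal C$, and report $\tilde\tau_j=\langle Z_j,y\rangle$ for $j\in\mathcal C$.

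If (4) has no solution, or an addition leaves $A$ unchanged, report nothing. There are at most $p+1$ rounds, each with $p$ convex quadratic programs. Conditioning on a few variables to weaken dependence is familiar from correlation rounding (Raghavendra and Tan, 2012).

## 4. Theoretical Results

Let $\|\cdot\|_{\varphi_2}$ denote the sub-Gaussian norm. Constants $c,C>0$ may change between occurrences and depend only on the fixed, known bounds $M\ge1$, $d$ and $\bar K$ below.

**Assumption 1.** Model (1) holds with $0\le K\le\bar K$, and:

(a) The pairs $(e_i,y_i)$ are independent, $\|v^{\mathsf T}e_i\|_{\varphi_2}\le M\|v\|$ for all $v$, and $n^{-1}\sum_i\mathbb Ey_i^6\le M^6$.

(b) The matrix $\Theta$ has eigenvalues in $[1/M,M]$ and at most $d$ off-diagonal nonzero entries per row.

(c) $\max_j\|UW_j\|_n\le M$.

Part (c) only bounds the scale of each covariate. There is no lower bound on the strength of a confounder and no sparsity condition on $\gamma$. Model (2) is needed only to interpret $\tau$.

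**Proposition 1.** *Under Assumption 1 and (2), $\tau_j=\rho_j\gamma_j$ with $\rho_j>0$ in each of the following cases.*

*(a) In the linear model, $\rho_j=1$.*

*(b) If $e_i\sim N(0,\Theta^{-1})$, then $\rho_j=n^{-1}\sum_i\mathbb E\psi''(\eta_i)$.*

*(c) If each $e_i$ has independent coordinates, then $\rho_j$ is a weighted average of values of $\psi''$.*

**Theorem 1 (Simultaneous error bound).** *Under Assumption 1, the following holds with probability at least $1-C\mu^2$. For all integers $f$ and all $\epsilon$ with*

$$\max(1,K\chi_d)\le f\le c\mu^{-2},\qquad (\mu^2/f)^{1/4}\le\epsilon\le c,$$

*the set $\mathcal C_\epsilon$ omits at most $(d+1)\lceil\epsilon^{-2}\rceil$ coordinates, and*

$$\#\{j\in\mathcal C_\epsilon:|\hat\tau_j-\tau_j|>C\epsilon\}\le f.$$

The lower bounds already hold in a Gaussian linear submodel. For $K\ge1$, let $\mathcal G(K,d)$ consist of the i.i.d. models

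$$x=W^{\mathsf T}u+e,\qquad y=\gamma^{\mathsf T}x+\beta^{\mathsf T}u+\zeta,$$

with independent $u\sim N(0,I_K)$, $e\sim N(0,\Theta^{-1})$ and $\zeta\sim N(0,\sigma^2)$. We require Assumption 1(b) with $M=2$, together with $\max_j\|W_j\|\le1$ and $1/2\le\sigma^2\le\operatorname{var}(y)\le1$. Here $\tau=\gamma$. With probability tending to one over $U$, uniformly in the class, Assumption 1 holds with an absolute constant $M$.

A procedure returns intervals $I_1,\dots,I_p$, with $I_j=\mathbb R$ for an unreported coordinate. Call it *$(t,f,r)$-valid* if, under every law in $\mathcal G(K,d)$, with probability at least $0.9$,

$$\#\{j:\gamma_j\notin I_j\}\le f\quad\text{and}\quad\#\{j:|I_j|>2t\}\le r.$$

**Theorem 2 (Lower bounds).** *There are constants $c>0$ and $p_0$, depending only on $K\ge1$ and $d$, such that every $(t,f,r)$-valid procedure satisfies the following.*

*(a) If $f<K\chi_d$, $r\le cp$ and $p\ge p_0$, then $t\ge c$, whatever the sample size.*

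*(b) If $1\le f\le p/10$ and $r\le p/10$, then*

$$t\ge c\min\Big[\Big\{\frac{\log(1+p/f^2)}{nf}\Big\}^{1/4},\ f^{-1/2}\Big].$$

*(c) If $0<t\le1/10$, then $r+2f\ge\min\{p,\lfloor(10t)^{-2}\rfloor\}$.*

Suppose that $p\ge\max(n,f^3)$ and $f\log p=o(n)$. Then $\log(1+p/f^2)$ and $\log(np)$ both have order $\log p$, and the first term in (b) is the smaller. At that order of $t$ we also have $f=o(t^{-2})$ and $t^{-2}=o(p)$. Theorems 1 and 2 therefore match exactly in the least number of misses, and up to constants in the length and the number of unreported coordinates.

**Theorem 3 (Polynomial-time inference).** *Let Assumption 1 hold. There are constants $D,C_*,C$ such that, if*

$$C_*\mu^2\log n\le\epsilon^4\le1\quad\text{and}\quad|A_0|\le\epsilon^{-2}\log n,$$

*then the following hold with probability at least $1-C\mu^2$.*

*(a) The set $\mathcal C$ omits at most $C\epsilon^{-2}\log n$ coordinates.*

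*(b) At most $K\chi_d$ indices $j\in\mathcal C$ have $|\tilde\tau_j-\tau_j|>C\epsilon$.*

*(c) Suppose that $K=0$, or that the $K$th singular value of $n^{-1/2}UW_{A_0}$ is at least $C/\epsilon$. Then every coordinate is reported and $\max_j|\tilde\tau_j-\tau_j|\le C\epsilon$.*

In the planted clique problem, a clique is placed at a uniformly random location in a random graph with edge probability $1/2$. The standard conjecture is that, for fixed $\delta\in(0,1/2)$, no randomized polynomial-time algorithm finds a planted clique of size $\lceil N^\delta\rceil$ among $2N$ vertices with probability tending to one. As is usual in Gaussian reductions, algorithms may use real arithmetic and draw uniform and normal variables.

**Theorem 4 (Computational lower bound).** *Fix $K\ge1$, $d\ge0$, $b\ge2$, $\alpha\in(1/4,1/2)$ and $\phi<2\alpha$, and let $p=\lceil n^b\rceil$. If a randomized polynomial-time procedure is $(n^{-\alpha},\lfloor n^\phi\rfloor,p/10)$-valid for all large $n$, then the planted clique conjecture is false.*

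Under Assumption 1, the Cauchy–Schwarz inequality gives $\|\tau\|\le C$. The intervals $[-t,t]$ thus miss at most $Ct^{-2}$ targets, so the exponent $2\alpha$ in Theorem 4 is sharp.

**Remark 1.** Since only $O(t^{-2})$ targets exceed $t$, it matters that the omitted coordinates are not selected for having large effects. Both $\mathcal C_\epsilon$ and $\mathcal C$ are computed without $y$. If the active covariates occupy uniformly random positions independent of $X$, the expected fraction of them that is omitted equals the expected overall fraction. The lower bounds allow omissions to depend on $y$.

**Remark 2.** Suppose that the confounders are pervasive, so that the $K$th singular value of $n^{-1/2}UW$ has order $\sqrt p$. By Chebyshev's inequality, a uniformly random $A_0$ of size $\lfloor\epsilon^{-2}\log n\rfloor\le p$ meets the condition of Theorem 3(c) with probability tending to one. No coordinate is then omitted or missed.

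## 5. Discussion

Under Assumption 1, a bounded number of confounders need only spoil a bounded number of reported intervals. The price is a length of order $(\log p/n)^{1/4}$ and a small set of omitted coordinates. Sparsity of $\gamma$ does not remove the first cost, because the proof of Theorem 2(b) uses only $2f$ nonzero coefficients.

The results have several limitations. They do not say which intervals fail, so they give no general guarantee for one prespecified coefficient. The constants depend on bounds for $M$, $d$ and $K$, and we have not studied their numerical calibration. Our model does not contain that of Ouyang et al. (2023), which permits serial dependence and summable noise covariances. Theorem 2(a) shows that some restriction on the noise is needed, since the unavoidable number of misses grows linearly in $d$.

The lower bounds use effects that are cancelled by confounding, and they concern coverage. We do not claim the same trade-off for procedures that only control false rejections. It also remains open whether the additional factor $\log n$ in Theorem 3 can be removed.

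## Appendix A. Preliminaries

For a feasible pair $(\mathcal V,\Theta)$ with $\dim\mathcal V\le K$, write

$$H=P_{\mathcal V}X,\quad F=X-H,\quad \Gamma=G(F),\quad Z^*=F\Theta.$$

Let $\theta_j$ be column $j$ of $\Theta$. Its support $\mathcal N_j$ contains $j$, and $\|\theta_j\|_1\le C$. Unless stated otherwise, these symbols refer to the true pair $(\mathcal U,\Theta)$, where $\mathcal U$ is the column space of $U$. Let $P_B$ project onto the span of $X_B$, and put

$$\Sigma_n=G(X)=\Gamma+G(H).$$

Call $B$ *regular* if $\mu|B|^{1/2}\le\min\{1,(2MC_0)^{-1}\}$. By (3), the eigenvalues of $\Gamma_{BB}$ and of its Schur complements then lie in $[1/(2M),2M]$. Also $\Sigma_{n,BB}\succeq\Gamma_{BB}$.

All lemmas are proved in Appendix G.

**Lemma 1 (Concentration).** *With probability at least $1-C\mu^2$, the true pair is feasible and*

$$\max_j\|X_j\|_n\le C,\qquad \|y\|_n\le C,\qquad \max_j|\langle Z_j^*,y\rangle-\tau_j|\le C\mu.$$

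The proofs of Theorems 1 and 3 are deterministic on this event.

**Lemma 2 (Low-rank discrepancy).** *Consider any feasible pair with $\dim\mathcal V\le K$. Let $B$ be regular and contain $\mathcal N_j$ for all $j\in T$. Put $\bar Z_j=X_B\Sigma_{n,BB}^{-1}1_j$. There is a matrix $L=(l_j)_{j\in T}$ of rank at most $K$, with $P_BL=0$, such that*

$$\|Z_T^*-\bar Z_T-L\|_n\le C\mu|B|^{1/2}, \tag{5}$$

$$\|(\Sigma_{n,BB}^{-1})_{TT}-\Theta_{TT}+G(L)\|\le C(\mu|T|^{1/2}+\mu^2|B|). \tag{6}$$

**Lemma 3 (Nearly orthogonal vectors).** *Let $L$ have rank at most $K$, and let the off-diagonal part of $G(L)$ have norm at most $\Lambda>0$. After deleting at most $K$ columns, $\|L\|_n^2\le(K+1)\Lambda$.*

**Lemma 4 (Coloring).** *The union of two graphs of maximum degree at most $d$ has a proper coloring with $\chi_d$ colors.*

## Appendix B. Proof of Theorem 1

The true pair is feasible, so $\dim\hat{\mathcal V}\le K$. We use hats for objects attached to the fitted pair. The bound on omitted coordinates follows from the degree bound on $\hat\Theta$.

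Put $m_0=\lceil\epsilon^{-2}\rceil$, so that $m_0\ge2K$ for small $c$. We may assume $p>m_0$, since otherwise $\mathcal C_\epsilon$ is empty. Put $m=\lfloor f/\chi_d\rfloor+1$. Then $m\ge K+1$ and $f/\chi_d\le m\le2f$.

The hypotheses give $\mu\le\epsilon$ and $\mu^2\epsilon^{-2}\le\mu\sqrt f\le f\epsilon^2$. Hence every $B$ with $|B|\le m_0+2(d+1)m$ satisfies

$$\mu\sqrt m+\mu^2|B|\le C\mu\sqrt f\le Cm\epsilon^2. \tag{7}$$

Such a set is regular for small $c$, because $\mu\sqrt f\le\sqrt c$.

*Step 1: the design absorbs the fitted confounding.* Let $h_k$ be the coordinates of $\hat H_k$ in a $\langle\cdot,\cdot\rangle$-orthonormal basis of $\hat{\mathcal V}$. Write $J_B=I+\sum_{i\in B}h_ih_i^{\mathsf T}$.

Fix $k\notin A$ and put $A'=A\cup\{k\}$. For $i\in A'$,

$$\det J_{A'\setminus\{i\}}=(1-h_i^{\mathsf T}J_{A'}^{-1}h_i)\det J_{A'}.$$

By optimality of $A$, the index $k$ minimizes $h_i^{\mathsf T}J_{A'}^{-1}h_i$ over $A'$. These numbers sum to at most $K$, so the Sherman–Morrison formula gives

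$$h_k^{\mathsf T}J_A^{-1}h_k\le K/(m_0+1-K)\le2K\epsilon^2.$$

Put $v=J_A^{-1}h_k$ and $g_i=h_i^{\mathsf T}v$ for $i\in A$. Then $h_k=v+\sum_{i\in A}g_ih_i$ and $\|v\|^2+\|g\|^2=h_k^{\mathsf T}J_A^{-1}h_k$. Since $P_A^\perp\hat H_A=-P_A^\perp\hat F_A$,

$$\|P_A^\perp\hat H_k\|_n\le\|v\|+\|\hat F_Ag\|_n\le C\epsilon\qquad(k\notin A). \tag{8}$$

*Step 2: comparison of the two pairs.* Suppose that more than $f$ indices of $\mathcal C_\epsilon$ have error above $C'\epsilon$. By Lemma 4, some $m$ of them form a set $T$ for which $\Theta_{TT}$ and $\hat\Theta_{TT}$ are both diagonal. Put

$$B=A\cup\bigcup_{j\in T}(\mathcal N_j\cup\hat{\mathcal N}_j).$$

Apply Lemma 2 to both pairs, obtaining $L$ and $\hat L$. The matrices $\bar Z_T$ and $\Sigma_{n,BB}$ are the same in both applications.

For $j\in T$ we have $P_B^\perp\hat Z_j=-P_B^\perp\hat H\hat\theta_j$. This has norm at most $C\epsilon$ by (8), because $\hat{\mathcal N}_j$ avoids $A$. Applying $P_B^\perp$ inside (5) and using (7), we get

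$$\|\hat L\|_n^2\le Cm\epsilon^2.$$

Now subtract the two versions of (6). The matrix $G(L)$ is within $Cm\epsilon^2$ of the diagonal matrix $\Theta_{TT}-\hat\Theta_{TT}$, so its off-diagonal part has norm at most $Cm\epsilon^2$. Lemma 3 gives $T'\subset T$ with

$$|T'|\ge m-K\ge m/(K+1),\qquad \|L_{T'}\|_n^2\le Cm\epsilon^2.$$

The two versions of (5) then imply $\|Z_{T'}^*-\hat Z_{T'}\|_n^2\le Cm\epsilon^2$. By Lemma 1,

$$\frac{m(C'\epsilon)^2}{K+1}\le\sum_{j\in T'}(\hat\tau_j-\tau_j)^2\le Cm\epsilon^2\|y\|_n^2+Cm\mu^2\le Cm\epsilon^2.$$

The last constant does not depend on $C'$. This is a contradiction for large $C'$. ∎

## Appendix C. Proof of Theorem 2

Given $\Theta$, $W$ and $\beta$ with $\|\beta\|\le1/2$, put

$$\Sigma_x=W^{\mathsf T}W+\Theta^{-1},\qquad \gamma=-\Sigma_x^{-1}W^{\mathsf T}\beta. \tag{9}$$

Then $y=\beta^{\mathsf T}\{u-\mathbb E(u\mid x)\}+\zeta$ is independent of $x$. Choose $\sigma^2\ge3/4$ so that $\operatorname{var}(y)=1$. The law of $(x,y)$ is then $N(0,\Sigma_x)\otimes N(0,1)$.

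Define $\hat T=\{j:0\notin I_j\text{ or }|I_j|>2t\}$. Suppose that $\gamma$ has support $T$, possibly empty, and that $|\gamma_j|>2t$ on $T$. Validity implies that, with probability at least $0.9$,

$$|T\setminus\hat T|\le f\quad\text{and}\quad|\hat T\setminus T|\le f+r. \tag{10}$$

Write $1_T$ for the indicator vector of $T$. In parts (b) and (c), only the first row of $W$ and the first entry of $\beta$ can be nonzero.

*Proof of (a).* The complete graph on $\chi_d$ vertices splits into two graphs of maximum degree at most $d$. For even $d$, use the circulant graph with offsets $\pm1,\dots,\pm d/2$ and its complement. For odd $d$, use the complete bipartite graph with parts of size $d$ and its complement.

Let $Q_0,Q_1$ be the two adjacency matrices, let $\mathbf 1$ be the vector of ones, and put $\rho=1/(8\chi_d)$. Define

$$\Theta_0=I-\rho Q_0,\qquad \Theta_1=\Theta_0+\rho\mathbf 1\mathbf 1^{\mathsf T}=(1+\rho)I+\rho Q_1.$$

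Both matrices have degree at most $d$ and eigenvalues in $[7/8,5/4]$. Moreover,

$$\Theta_0^{-1}=\Theta_1^{-1}+ww^{\mathsf T},\qquad w=s\,\Theta_0^{-1}\mathbf 1,\qquad s^2=\frac{\rho}{1+\rho\mathbf 1^{\mathsf T}\Theta_0^{-1}\mathbf 1}\ge\frac\rho2,$$

and $\|w\|\le1$.

Form $q=\lfloor p/\chi_d\rfloor$ independent blocks, and let any remaining coordinates be independent standard normal. In the null model, each block has precision $\Theta_0$ and $W=0$.

For any $K$ blocks, replace $\Theta_0$ by $\Theta_1$. Give each of these blocks its own confounder, with loading $w$ and coefficient $1/(2\sqrt K)$. The law of the data is unchanged, while (9) gives $|\gamma_j|=s/(2\sqrt K)$ on these $K\chi_d$ coordinates.

Suppose that $2t<s/(2\sqrt K)$, and apply (10) to both models. Since $f<K\chi_d$, with probability at least $0.8$ the set $\hat T$ has size at most $f+r$ and meets a chosen block. Averaging over a uniform choice of $K$ blocks gives $0.8\le K(f+r)/q$. This is false when $r\le cp$ and $p\ge p_0$.

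*Proof of (b).* We adapt the second-moment method for sparse principal components (Berthet and Rigollet, 2013a). To allow for omitted coordinates, we keep the diagonal fixed and condition on one member of the support. Put $m=2f$ and

$$a=\min\Big[\Big\{\frac{\log(1+p/(100m^2))}{nm}\Big\}^{1/2},\ \frac1{2m}\Big].$$

For $|T|=m$, use loading $\sqrt a\,1_T$, noise covariance $I-a\operatorname{diag}(1_T)$, and $\beta_1=1/2$. Then

$$\Sigma_x=I+R_T,\qquad R_T=a\{1_T1_T^{\mathsf T}-\operatorname{diag}(1_T)\},$$

and $|\gamma_j|=\sqrt a/[2\{1+a(m-1)\}]\ge\sqrt a/3$ on $T$.

Let $\mathbb P_0$ be the law of the data when $\Sigma_x=I$. Let $\mathbb Q_j$ be the mixture over uniformly chosen sets $T$ containing $j$. Since $\|R_T\|\le1/2$, Gaussian integration gives

$$1+\chi^2(\mathbb Q_j,\mathbb P_0)=\mathbb E\det(I-R_TR_{T'})^{-n/2},$$

where $T'$ is an independent copy of $T$. Put $O=T\cap T'$ and $J=|O|-1$. By Sylvester's determinant identity,

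$$\det(I-R_TR_{T'})=\det(I-R_O^2)=(1-a^2J^2)(1-a^2)^J.$$

The variable $J$ is hypergeometric with mean at most $m^2/p$. Its moment generating function is bounded by that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Using $(1-v)^{-1/2}\le e^v$ for $0\le v\le1/2$, and $J+1\le m$, we get

$$1+\chi^2(\mathbb Q_j,\mathbb P_0)\le\mathbb Ee^{na^2mJ}\le\exp\{(m^2/p)(e^{na^2m}-1)\}\le e^{1/100}.$$

The total variation distance between $\mathbb Q_j$ and $\mathbb P_0$ is therefore below $0.1$.

If $2t<\sqrt a/3$, then (10) gives

$$\frac1p\sum_j\mathbb Q_j(j\in\hat T)=\frac{\mathbb E|T\cap\hat T|}{m}\ge0.45,\qquad \frac1p\sum_j\mathbb P_0(j\in\hat T)\le0.1+\frac{f+r}p\le0.3,$$

where $T$ is uniform in the first expectation. This contradicts the total variation bound. Hence $t\ge\sqrt a/6$. The claim follows because $\log(1+v/400)\ge\log(1+v)/400$.

*Proof of (c).* Take $|T|=m=\min\{p,\lfloor(10t)^{-2}\rfloor\}$, loading $10t\,1_T$, and $\Theta=I$. The choices $\beta_1=0$ and $\beta_1=1/2$ give the same law of the data. The first has $\gamma=0$, and the second has $|\gamma_j|\ge2.5t$ on $T$. By (10), $m-f\le|\hat T|\le f+r$ with probability at least $0.8$. ∎

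## Appendix D. Proof of Theorem 3

Call $B$ *small* if $\mu|B|^{1/2}\le c_0\epsilon$. We choose constants in the following order.

1. The constant $c_0$ is small. In particular, small sets are regular.
2. The constant $D$ is large.
3. The constant $C_2$ is large. In particular, every set used below has at most $|A|+C_2\epsilon^{-2}\log n$ elements.
4. The constant $C_*$ is so large that $\mu\le c_0\epsilon^2$ and all sets of size at most $2C_2\epsilon^{-2}\log n$ are small.

We will show by induction that $|A|\le C_2\epsilon^{-2}\log n$ throughout the algorithm. The next two lemmas concern such an $A$, and their constants do not depend on $D$.

Let $\Pi$ project onto $\mathcal U+\operatorname{span}(X_A)=\mathcal U\oplus\operatorname{span}(F_A)$. Define

$$\tilde F=\Pi^\perp X,\qquad \tilde H=(\Pi-P_A)X,\qquad \iota(S)=\|\tilde H_S\|_n^2.$$

Then $P_A^\perp X=\tilde F+\tilde H$, and the two terms have orthogonal column spaces. For $S$ disjoint from $A$, the matrix $G(\tilde F_S)$ is the Schur complement of $\Gamma_{AA}$ in $\Gamma_{A\cup S,A\cup S}$.

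**Lemma 5 (Sparse weights).** *Let $|T|\le\bar K+2$, and suppose that $B=A\cup\bigcup_{j\in T}(S_j\cup\mathcal N_j)$ is small. Put $s=1+|B\setminus A|$. For $j,k\in T$, the vectors of Lemma 2 satisfy*

$$\|Z_j^*-Z_j-l_j\|_n\le C\sqrt s\,\epsilon,\qquad |\Omega_{jk}-\Theta_{jk}+\langle l_j,l_k\rangle|\le Cs\epsilon^2.$$

**Lemma 6 (Accuracy of the weights).** *Problem (4) has a solution for every $j$. Let $S'\subset S_j$ have size $\min(|S_j|,\lceil D\epsilon^{-2}\rceil)$, and put*

$$\mathcal E_j=\|Z_j-Z_j^*\|_n^2+|S_j|\epsilon^2.$$

*There are $c_1>0$ and $C_1\ge1$ such that, for large $D$:*

*(i) If $j\notin A$ and $\iota(S')\le1$, then $S'=S_j$ and $\mathcal E_j\le C_1\{\epsilon^2+\iota(S_j)\}$.*

*(ii) If $\max_k\|P_A^\perp H_k\|_n\le c_1\epsilon$, then $\mathcal E_j\le C_1\epsilon^2$ for every $j$.*

Call $j$ *accurate* if $\mathcal E_j\le2C_1\epsilon^2$. By Lemma 5, two accurate indices satisfy $|\Omega_{jk}-\Theta_{jk}|\le C\epsilon^2$, with $C$ independent of $D$. Take $D$ larger than this constant and than $2C_1$. Two accurate indices can then conflict only if $\Theta_{jk}\ne0$. Consequently,

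$$\text{every set of accurate indices is admissible.} \tag{11}$$

*Proof of (a).* Define the potential

$$\Phi(A)=\log\det\Sigma_{n,AA}-\log\det\Gamma_{AA}.$$

The matrix $G(H_A)$ has rank at most $K$ and trace at most $C|A|$. For regular $A$, therefore,

$$0\le\Phi(A)\le K\log(1+C|A|)\le C\log n.$$

Taking Schur complements gives

$$\Phi(A\cup S)-\Phi(A)=\log\frac{\det\{G(\tilde F_S)+G(\tilde H_S)\}}{\det G(\tilde F_S)}\ge\log\{1+c\,\iota(S)\}. \tag{12}$$

Let $S$ be a set added by the algorithm.

- In Step 1, if $\iota(S)>1$, we use $|S|\le\lceil D\epsilon^{-2}\rceil$. Otherwise, Lemma 6(i) and $|S_j|>D\ge2C_1$ give $\iota(S)\ge|S|\epsilon^2/(2C_1)$.
- In Step 2, $|S|\le(d+2)D$. If $\iota(S)\le\epsilon^2$, Lemma 6(i) makes all $d+2$ indices accurate, contradicting (11). Thus $\iota(S)>\epsilon^2$.

In every case $S$ is nonempty, and (12) is at least $c|S|\epsilon^2$, where $c$ depends on $D$ but not on $C_2$. The enlarged set is small, hence regular. Summing the increments gives

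$$c\epsilon^2(|A\cup S|-|A_0|)\le C\log n.$$

For large $C_2$ this closes the induction. Part (a) follows because $\mathcal C\supset A^c$.

*Proof of (b).* Suppose that more than $K\chi_d$ indices of $\mathcal C$ have $\|Z_j-Z_j^*\|_n>C'\epsilon$. Apply Lemma 4 to the conflict graph on $\mathcal C$ and the graph of $\Theta$. Some $K+1$ of these indices form a set $T$ with no edge in either graph.

Lemma 5 gives $\|l_j\|_n\ge(C'-C)\epsilon$ and $|\langle l_j,l_k\rangle|\le C\epsilon^2$ for distinct $j,k\in T$. For large $C'$, the matrix $G(L)$ is strictly diagonally dominant. It then has rank $K+1$, contradicting Lemma 2.

So all but $K\chi_d$ indices of $\mathcal C$ have $\|Z_j-Z_j^*\|_n\le C'\epsilon$. For each of them, Lemma 1 gives $|\tilde\tau_j-\tau_j|\le C'\epsilon\|y\|_n+C\mu\le C\epsilon$.

*Proof of (c).* If $K=0$, then $H=0$. Otherwise, let $\varsigma$ be the singular value in the statement. Each $H_k\in\mathcal U$ equals $UW_{A_0}g$ for some $g$ with $\|g\|\le C/\varsigma$. Hence

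$$\|P_{A_0}^\perp H_k\|_n=\|P_{A_0}^\perp E_{A_0}g\|_n\le C/\varsigma\le c_1\epsilon,$$

where $\|E_{A_0}\|_n\le C$ by (13) in Appendix G.1. In both cases, Lemma 6(ii) shows that all indices are accurate at $A=A_0$. By (11), the algorithm goes directly to Step 3 and reports every index. The error bound follows as in (b). ∎

## Appendix E. Proof of Theorem 4

Berthet and Rigollet (2013b) connected planted cliques with sparse principal components. Step 1 uses the Gaussianization idea of Ma and Wu (2015), and Step 2 uses the random rotation of Brennan et al. (2018). Step 3 turns valid intervals into exact recovery.

Choose rational exponents with

$$\max(\phi,1/2)<\rho<2\alpha,\qquad 2\rho<\omega<\rho+2\alpha.$$

Then $1<\omega<2$ and $\delta=\rho/\omega<1/2$. Take a graph on $2N$ vertices with a planted clique of size $\kappa=\lceil N^\delta\rceil$. Put $n=\lfloor N^{1/\omega}\rfloor$, so that $N\le p$ for large $N$.

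Split the vertices into two fixed halves, and let $S,T$ be the parts of the clique in them. With probability tending to one, both sizes lie in $[\kappa/3,2\kappa/3]$. We condition on such $S,T$. The $N\times N$ adjacency matrix between the halves equals one on $S\times T$ and has independent fair bits elsewhere.

*Step 1: Gaussian entries.* Put $\nu=1/\log N$, and let $\varphi$ be the standard normal density. Let $q_1$ be the density of $N(\nu,1)$ conditioned on $(-\infty,1/(2\nu)]$. For large $N$, the discarded mass is at most $\exp\{-1/(32\nu^2)\}$, and $q_1\le2\varphi$. Thus $q_0=2\varphi-q_1$ is a density.

Replace each bit $v$ by an independent draw from $q_v$. Rejection sampling from $\varphi$ does this in polynomial time, with vanishing failure probability. A fair bit becomes exactly standard normal. The resulting matrix is within $o(1)$ in total variation of $\nu1_S1_T^{\mathsf T}+\Xi$, where $\Xi$ has independent standard normal entries.

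*Step 2: a Gaussian confounder.* Multiply on the left by an independent Haar orthogonal matrix. The ideal matrix then has the law of

$$\sqrt a\,v1_T^{\mathsf T}+\Xi,\qquad a=\nu^2|S|/N,$$

where $v$ is uniform on the sphere of radius $\sqrt N$ and independent of $\Xi$.

Keep the first $n'=Rn$ rows, where $R=\lceil25\log p\rceil$. For $n'\le N-4$, the first $n'$ coordinates of $v$ are within $2(n'+3)/(N-n'-3)$ of $N(0,I_{n'})$ in total variation (Diaconis and Freedman, 1987). This tends to zero because $\omega>1$.

Append $p-N$ standard normal columns and an independent standard normal response. Up to $o(1)$ in total variation, we now have $R$ independent samples of size $n$ from

$$N(0,I+a1_T1_T^{\mathsf T})\otimes N(0,1).$$

This is the law in (9) with $\Theta=I$, loading $\sqrt a\,1_T$ and $\beta_1=1/2$. We have $a|T|\le\kappa^2/N\to0$, while $a$ has order $n^{\rho-\omega}/\log^2n$ and $\rho-\omega>-2\alpha$. For large $n$, therefore, $\gamma$ has support $T$ and $|\gamma_j|\ge\sqrt a/4>2n^{-\alpha}$ on $T$.

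*Step 3: recovery.* Permute the columns of each sample independently and uniformly, apply the procedure, and map $\hat T$ back to the original labels. By symmetry, the probability that $j\in\hat T$ is constant on $T$ and constant on its complement.

Since $n^\phi=o(\kappa)$ and $\kappa=o(p)$, (10) shows that the first probability is at least $0.8$ and the second is at most $0.3$ for large $n$. By Hoeffding's inequality, a majority vote over the $R$ samples recovers $T$, except with probability at most $pe^{-0.08R}\le1/p$.

Finally, $S$ is the set of vertices in the first half that are adjacent to all of $T$, except with probability at most $N2^{-|T|}$. We have found the clique in polynomial time with probability tending to one. ∎

## Appendix F. Proof of Proposition 1

We have $\mathbb E(e_iy_i)=\mathbb E\{e_i\psi'(\eta_i)\}$. In the linear model this equals $\operatorname{cov}(e_i)\gamma$, which gives (a). In case (b), Gaussian integration by parts (Stein, 1981) gives $\Theta^{-1}\gamma\,\mathbb E\psi''(\eta_i)$.

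For (c), replace $e_{ij}$ by an independent copy $e_{ij}'$, and let $\eta_i'$ be the resulting predictor. Let $\bar\psi_{ij}$ be the average of $\psi''$ between $\eta_i$ and $\eta_i'$. Then

$$\mathbb E(e_{ij}y_i)=\tfrac12\mathbb E[(e_{ij}-e_{ij}')\{\psi'(\eta_i)-\psi'(\eta_i')\}]=\tfrac12\gamma_j\mathbb E\{(e_{ij}-e_{ij}')^2\bar\psi_{ij}\}.$$

Since $\Theta$ is diagonal,

$$\rho_j=\frac{\sum_i\mathbb E\{(e_{ij}-e_{ij}')^2\bar\psi_{ij}\}}{\sum_i\mathbb E(e_{ij}-e_{ij}')^2}.\qquad∎$$

## Appendix G. Proofs of Lemmas

### G.1 Proof of Lemma 1

We may assume that $\mu$ is small. We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables $\xi_i$ satisfy $\sum_i\mathbb E|\xi_i|^k\le k!\,vh^{k-2}/2$ for all integers $k\ge2$, then

$$\mathbb P\Big\{\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\ge\sqrt{2vz}+hz\Big\}\le2e^{-z}.$$

Apply this to $(w^{\mathsf T}e_i)^2$ for a unit vector $w$, with $v=Cn$, $h=C$ and $z=Cm\log(np)$. The $1/4$-nets of the unit spheres on all supports of size $m$ have at most $(9p)^m$ points in total. A union bound gives, with probability at least $1-C/n$,

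$$\|\{G(E)-\Theta^{-1}\}_{BB}\|\le C\mu|B|^{1/2}\qquad(|B|\le\mu^{-2}). \tag{13}$$

We include (13) in the event of the lemma.

Sub-Gaussian tail bounds in an orthonormal basis of $\mathcal U$ give $\max_j\|P_{\mathcal U}E_j\|_n\le C\mu$, with probability at least $1-C/n$. Since $\Gamma=G(E)-G(P_{\mathcal U}E)$ and $\mu^2|B|\le\mu|B|^{1/2}$, the true pair is feasible for large $C_0$. Assumption 1(c) and (13) bound $\|X_j\|_n$. Chebyshev's inequality gives $\|y\|_n\le C$ with probability at least $1-C/n$.

Write $y=y'+y''$, where $y_i'=y_i1\{|y_i|\le1/\mu\}$. The Cauchy–Schwarz inequality gives

$$\sum_i\mathbb E|e_{ij}y_i'|^k\le\mu^{2-k}\sum_i(\mathbb Ey_i^4)^{1/2}(\mathbb Ee_{ij}^{2k})^{1/2}\le nC^kk!\,\mu^{2-k}.$$

Apply Bernstein's inequality with $v=Cn$, $h=C/\mu$ and $z=2\log(np)$. With probability at least $1-C/n$, every $\langle E_j,y'\rangle$ is within $C\mu$ of its mean.

Also $\mathbb E\|y''\|_n^2\le M^6\mu^4$. Hence $\|y''\|_n\le\mu$ with probability at least $1-M^6\mu^2$, and $|\mathbb E\langle E_j,y''\rangle|\le C\mu^2$. Together with the bound on $P_{\mathcal U}E_j$, these facts give

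$$\max_j|\langle F_j,y\rangle-\mathbb E\langle E_j,y\rangle|\le C\mu.$$

Multiplying by $\Theta$ and using $\|\theta_j\|_1\le C$ completes the proof. ∎

### G.2 Proof of Lemma 2

Put $l_j=F_B\Gamma_{BB}^{-1}1_j-\bar Z_j$. For $k\in B$, both terms have inner product $1\{j=k\}$ with $X_k$. Thus $P_Bl_j=0$. Also $l_j\in\operatorname{span}(X_B)+\mathcal V$, so $l_j\in P_B^\perp\mathcal V$. This proves the rank bound. By orthogonality,

$$G(L)=(\Gamma_{BB}^{-1}-\Sigma_{n,BB}^{-1})_{TT}.$$

Since $\theta_j$ is supported in $B$ for $j\in T$,

$$R:=\Gamma_{BB}\Theta_{BT}-I_{BT}=(\Gamma-\Theta^{-1})_{BB}\Theta_{BT}.$$

By (3), $\|R\|\le C\mu|B|^{1/2}$. We have $Z_T^*-\bar Z_T-L=F_B\Gamma_{BB}^{-1}R$, which gives (5). Direct expansion gives

$$(\Gamma_{BB}^{-1})_{TT}=\Theta_{TT}-\Theta_{BT}^{\mathsf T}(\Gamma-\Theta^{-1})_{BB}\Theta_{BT}+R^{\mathsf T}\Gamma_{BB}^{-1}R.$$

The middle term involves at most $(d+1)|T|$ indices of $B$, so its norm is at most $C\mu|T|^{1/2}$. This proves (6). ∎

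### G.3 Proof of Lemma 3

This is a version of the trace argument for nearly diagonal matrices (see Alon, 2009). The case $K=0$ is trivial.

Suppose that $q\ge1$ columns have squared norm above $K\Lambda$. After normalizing them, their Gram matrix has trace $q$, rank at most $K$, and norm strictly below $1+1/K$. Hence $q<K+1$. Delete these columns. The remaining Gram matrix has diagonal entries at most $K\Lambda$ and off-diagonal part of norm at most $\Lambda$. ∎

### G.4 Proof of Lemma 4

The union has maximum degree at most $2d$, so greedy coloring uses at most $2d+1$ colors. For $d=1$, a union of two matchings is bipartite.

Let $d\ge3$ be odd. A clique on $2d+1$ vertices in the union would force both graphs to be $d$-regular on it. This is impossible because $d(2d+1)$ is odd. Brooks' theorem (1941) states that a graph of maximum degree at most $\Delta$, where $\Delta\ge3$, is $\Delta$-colorable if it has no clique on $\Delta+1$ vertices. Apply it with $\Delta=2d$. ∎

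### G.5 Proof of Lemma 5

For $j\in T$, regard $a_j$ as a vector on $B$ and put $r_j=\Sigma_{n,BB}a_j-1_j$. By the optimality conditions for (4), $r_j$ vanishes on $A$ and has entries at most $\epsilon$ in absolute value. Thus $\|r_j\|\le\sqrt s\,\epsilon$. Expansion gives

$$\|Z_j-\bar Z_j\|_n^2=r_j^{\mathsf T}\Sigma_{n,BB}^{-1}r_j,\qquad (\Sigma_{n,BB}^{-1})_{jk}-\Omega_{jk}=r_j^{\mathsf T}\Sigma_{n,BB}^{-1}r_k.$$

Both are at most $Cs\epsilon^2$ in absolute value. Combine them with (5) and (6), using $\mu|B|^{1/2}\le\epsilon$ and $\mu\le\epsilon^2$. ∎

### G.6 Proof of Lemma 6

*A comparison vector.* Fix $j$. By (3), $\|1_j-\Gamma\theta_j\|_\infty\le C\mu$. Let $g$ be supported on $A$, with $g_A=\Gamma_{AA}^{-1}(1_j-\Gamma\theta_j)_A$. Put

$$\theta^\circ=\theta_j+g,\qquad Z^\circ=F\theta^\circ,\qquad \xi=1_j-\Gamma\theta^\circ.$$

Then $\|Z^\circ-Z_j^*\|_n=\|Fg\|_n\le C\mu|A|^{1/2}\le Cc_0\epsilon$. For small $c_0$, it follows that

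$$\xi_A=0,\qquad \|\xi\|_\infty\le\epsilon/2,\qquad \|Z^\circ\|_n\le C.$$

The objective in (4) equals

$$\tfrac12\|Xa-Z^\circ\|_n^2-\tfrac12\|Z^\circ\|_n^2-\xi^{\mathsf T}a+\epsilon\|a_{A^c}\|_1.$$

The last two terms sum to at least $\epsilon\|a_{A^c}\|_1/2$, and $X_A$ has full column rank. The objective is therefore coercive and has a minimizer $a$.

Put $\Delta=Xa-Z^\circ$ and $\delta=a-\theta^\circ$. Comparison with the zero vector gives $\|\Delta\|_n\le\|Z^\circ\|_n\le C$. The optimality conditions read

$$\langle X_k,\Delta\rangle=\xi_k-\epsilon z_k,$$

where $z_A=0$, $\|z\|_\infty\le1$, and $z_k=\operatorname{sign}(a_k)$ on $S_j$. In particular, $P_A\Delta=0$ and $|\langle X_k,\Delta\rangle|\ge\epsilon/2$ on $S_j$. Thus

$$\epsilon|S'|^{1/2}\le2\|P_A^\perp X_{S'}\|_n\|\Delta\|_n. \tag{14}$$

The term $\delta_k(\xi_k-\epsilon z_k)$ vanishes on $A$ and is nonpositive outside $A\cup\mathcal N_j$. Hence

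$$\langle X\delta,\Delta\rangle\le\tfrac32\epsilon\|\delta_{\mathcal N_j\setminus A}\|_1\le C\epsilon\|\delta_{A^c}\|. \tag{15}$$

*The support is not truncated.* In case (i), $\|P_A^\perp X_{S'}\|_n^2\le C+\iota(S')\le C$. In case (ii), $\|P_A^\perp X_{S'}\|_n\le C+c_1\epsilon|S'|^{1/2}$. For small $c_1$, (14) gives in both cases

$$\epsilon|S'|^{1/2}\le C\|\Delta\|_n\le C. \tag{16}$$

For large $D$ this forces $S'=S_j$. Then $\delta$ is supported on the regular set $A\cup S_j\cup\mathcal N_j$. By (16), it remains only to bound $\|\Delta\|_n$.

*Case (i).* Since $j\notin A$, both $Xa$ and $Z^\circ$ are orthogonal to $X_A$. Also $Z^\circ\perp\mathcal U$. Therefore

$$Xa=\tilde Fa+\tilde Ha,\qquad Z^\circ=\tilde F\theta^\circ,\qquad \Delta=\tilde F\delta+\tilde Ha.$$

Inequality (15) becomes

$$\|\tilde F\delta\|_n^2+\langle\tilde H\delta,\tilde Ha\rangle\le C\epsilon\|\delta_{A^c}\|.$$

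The columns of $\tilde F$ and $\tilde H$ indexed by $A$ vanish. By regularity, $\|\tilde F\delta\|_n$ lies between constant multiples of $\|\delta_{A^c}\|$. Likewise $\|a_{A^c}\|\le C\|\tilde Fa\|_n\le C\|Xa\|_n\le C$, so $\|\tilde Ha\|_n\le C\iota(S_j)^{1/2}$.

We also have $\|\tilde H\delta\|_n\le C\|\delta_{A^c}\|$, because $\iota(S_j)\le1$, $|\mathcal N_j|\le d+1$ and $\|\tilde H_k\|_n\le C$. Substitution gives

$$\|\delta_{A^c}\|\le C\{\epsilon+\iota(S_j)^{1/2}\}.$$

The same bound follows for $\|\Delta\|_n$, which proves (i).

*Case (ii).* We have $\Delta=F\delta+Ha=X\delta+H\theta^\circ$. The first expression gives $\|\delta\|\le C\|\Delta\|_n$. The second, together with (15) and $P_A\Delta=0$, gives

$$\|\Delta\|_n^2\le C\epsilon\|\Delta\|_n+\|P_A^\perp H\theta^\circ\|_n\|\Delta\|_n.$$

By hypothesis, $\|P_A^\perp H\theta_j\|_n\le C\epsilon$. Also $P_A^\perp Hg=-P_A^\perp Fg$ has norm at most $C\epsilon$. Hence $\|\Delta\|_n\le C\epsilon$, which proves (ii). ∎
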